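# Lower Bounds for Semidefinite Formulations of Optimal Transport in Fourier Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the least cost of transport between two probability measures on the circle, each known only through its Fourier coefficients of order at most $M$. We fix $M\ge3$ and a continuous cost that is $C^2$ with nonzero mixed derivative on some open set, for instance the squared geodesic or chordal distance. We prove that every semidefinite program computing the least cost within $\varepsilon$, for all data, has $\Omega(\log(1/\varepsilon))$ matrix entries. We deduce that no program over semidefinite, exponential and power cones, with attained minimum, computes it exactly. For the squared chordal distance, the obstruction comes from nearly singular data only: an exact semidefinite program exists when both Toeplitz matrices have their eigenvalues at least $\delta>0$, and its size must be $\Omega(\log(1/\delta))$.

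**keywords:** optimal transport, trigonometric moments, atomic Wasserstein distance, semidefinite representation, exponential cone, sums of squares

## 1 Introduction

A convex problem that sees a measure only through a few Fourier coefficients can often be solved exactly, with Toeplitz matrices and without a grid. Condat [1] gave such formulations for the total variation norm and for the Radon and 1-Wasserstein distances between signed measures. Two positive semidefinite matrices of order $M+1$ suffice in each case. For the 2-Wasserstein distance, he considered a finite-dimensional convex formulation unlikely and turned to a surrogate. Here we prove that there is none over the usual cones, and we bound the accuracy that a semidefinite program of given size can reach.

We keep the notation of [1]. The unit circle $\mathbb T$ carries the geodesic distance $d$, and $\mathrm j=\sqrt{-1}$. The real vector space $\mathbb V$ consists of the vectors $(v_m)_{m=-M}^M$ with $v_{-m}=v_m^*$. The *atoms* are $\mathrm a(z)=(z^{-m})_m$, for $z\in\mathbb T$, and $\mathrm T(v)=[v_{l-k}]_{k,l=0}^M$. For $0\le\delta<1$, we set
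$$\mathbb P_\delta=\{v\in\mathbb V: v_0=1,\ \mathrm T(v)\succcurlyeq\delta\,\mathrm{Id}\}.$$
By Carathéodory's theorem, $\mathbb P:=\mathbb P_0$ is the convex hull of the atoms.

We identify $(z,z')=(\mathrm e^{\mathrm jx},\mathrm e^{\mathrm jy})$ with $u=(x,y)$ and write $\mathbf a(u)=(\mathrm a(z),\mathrm a(z'))$. A *cost* is a continuous function $f\ge0$ on $\mathbb T^2$. Our object is the convex function of $w=(v,v')\in\mathbb P^2$ given by
$$\mathscr T_f(w):=\min\Big\{\int f\,\mathrm d\nu\ :\ \nu\text{ is a probability measure on }\mathbb T^2,\ \int\mathbf a\,\mathrm d\nu=w\Big\}.\tag{1}$$
For $f=d^2$, this is the squared atomic 2-Wasserstein distance of [1, eq. 64], at unit mass.

We call $f$ *nondegenerate* if it is $C^2$ with $\partial_x\partial_yf\neq0$ on some nonempty open set. Examples are $d^p$ for $p>0$, $p\ne1$, and $|z-z'|^p$ for $p>0$. The *size* of a semidefinite program with blocks of orders $N_1,\dots,N_b$ is $s=\sum_iN_i^2$. We obtain three results.

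1. Let $M\ge3$ and let $f$ be nondegenerate. A semidefinite program that computes $\mathscr T_f$ within $\varepsilon$ on $\mathbb P_\delta^2$ satisfies $s+M\ge c\log(1/(\varepsilon+\delta))-C_f$, where $c>0$ is absolute (Theorem 1).
2. Under the same assumptions, $\mathscr T_f$ is not, on all of $\mathbb P^2$, the attained minimum of a program over semidefinite, second-order, exponential and power cones (Theorem 2).
3. For $f=|z-z'|^2$, every $M\ge1$ and every $\delta>0$, some semidefinite program computes $\mathscr T_f$ exactly on $\mathbb P_\delta^2$ (Theorem 3).

Transport under finitely many moment constraints is studied in [2, 3], and semidefinite hierarchies for transport in [4]. Scheiderer [5] found the first convex semialgebraic sets without a semidefinite representation; see also [6, 7], and [8, Theorem 32] for multivariate trigonometric moment cones. These results give no rate of approximation. They also do not pass automatically to a projection such as (1), which retains only the two marginals and the cost. Known bounds on the size concern exact representations [9], or families of growing dimension [10]. We know of no earlier lower bound, as a function of the accuracy, for unrestricted semidefinite approximations of a fixed convex semialgebraic set. The squared chordal cost and Corollary 1 provide such bounds.

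For $f=d^2$, the bare absence of an exact program can also be traced to the transcendence of arc length, using [11] for exponential cones. That argument does not apply to the chordal cost. The phenomenon we use instead is that a nonnegative polynomial $\varphi(x)+\psi(y)+xy$ of degree six need not be a sum of squares, as shown by Ahmadi, Dibek and Hall [12].

Section 2 specifies the programs under consideration. In Section 3, we construct a signed transport plan with positive marginals that is cheaper than every positive plan. Section 4 provides the tools to make a small program accept a slight perturbation of this plan. Theorems 1, 2 and 3 are proved in Sections 5, 6 and 7.

## 2 Semidefinite programs and minorants

Let $\mathbb W=\{(v,v')\in\mathbb V^2:v_0=v_0'=1\}$. Let $\mathcal H$ be the space of block-diagonal Hermitian matrices with blocks of orders $N_1,\dots,N_b$, whose real dimension is $s$. A *semidefinite program* of size $s$ is given by an affine subspace $\mathcal L\subset\mathbb W\times\mathbb R\times\mathcal H$. Its value is
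$$G(w):=\inf\{t\ :\ (w,t,X)\in\mathcal L,\ X\succcurlyeq0\}.\tag{2}$$

**Remark 1.** The coefficients are arbitrary reals, and no Toeplitz structure or symmetry is assumed. Free auxiliary variables are allowed and are not counted, since eliminating them leaves an affine subspace. The programs (33) and (61) of [1] have size $2(M+1)^2$.

**Remark 2.** As $\Lambda$ ranges over the affine functions on $\mathbb W$, the function $\Lambda\circ\mathbf a$ ranges over the sums $\varphi(x)+\psi(y)$ of real trigonometric polynomials of degree at most $M$. We call $\Lambda$ a *minorant* if $\Lambda\circ\mathbf a\le f$, or equivalently if $\Lambda\le\mathscr T_f$ on $\mathbb P^2$. We set $\|\Lambda\|=\max|\Lambda\circ\mathbf a|=\max_{\mathbb P^2}|\Lambda|$.

In Sections 3–6, $M\ge3$ and $f$ is nondegenerate. We fix a closed axis-parallel square $\Omega$, of side $\ell\le1$, near which $f$ is $C^2$ with $\partial_x\partial_yf\ne0$. Changing $y$ into $-y$ conjugates $v'$ and preserves $\mathbb P$, so we may assume that $\partial_x\partial_yf>0$ on $\Omega$. Unless stated otherwise, $c,C$ are positive constants depending only on $f$ and $\Omega$.

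We say that a program is *$\varepsilon$-accurate* if
$$G(\mathbf a(u))\le f(u)+\varepsilon\quad\text{for every }u\in\Omega,\tag{3}$$
$$G\ge\Lambda-\varepsilon(1+\|\Lambda\|)\ \text{ on }\mathbb P^2,\quad\text{for every minorant }\Lambda.\tag{4}$$
This is weaker than $|G-\mathscr T_f|\le\varepsilon$ on $\mathbb P^2$.

## 3 A signed transport plan on nine points

With indices $k,l\in\{0,1,2\}$, we set
$$\xi=(0,1,9),\qquad\beta=(8,-9,1),\qquad[\omega_{kl}]=\begin{bmatrix}12288&15552&192\\15552&-729&27\\192&27&1\end{bmatrix}.$$
All row and column sums of $\omega$ are positive, whereas
$$\sum_{k,l}\omega_{kl}\,\xi_k\xi_l=-162.\tag{5}$$
Let $\Sigma=\sum\omega_{kl}$. Given $u_0\in\Omega$ and $\rho>0$, we place the weight $\omega_{kl}$ at the point $u_{kl}=u_0+\rho(\xi_k,\xi_l)$.

The next inequality is of the Cayley–Bacharach type used by Hilbert and by Blekherman [13] to separate sums of squares from nonnegative sextics. We need a matrix version with an error term.

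**Proposition 1.** *Let $R_{kl}$ be nine complex matrices of the same size and let $E=\sum\beta_k\beta_lR_{kl}$. Then*
$$\sum_{k,l}\omega_{kl}R_{kl}R_{kl}^{\mathrm H}+3EE^{\mathrm H}\succcurlyeq0.$$

*Proof:* Let $\sum'$ omit the index $(1,1)$. We have $81R_{11}=E-\sum'\beta_k\beta_lR_{kl}$ and
$$\tfrac13+{\sum}'\beta_k^2\beta_l^2/\omega_{kl}=\tfrac13+\tfrac53+3+3+1=9.$$
Applying the Cauchy–Schwarz inequality to the quadratic forms gives
$$81^2R_{11}R_{11}^{\mathrm H}\preccurlyeq9\Big(3EE^{\mathrm H}+{\sum}'\omega_{kl}R_{kl}R_{kl}^{\mathrm H}\Big).$$
We divide by 9. □

**Proposition 2.** *There is $\rho_0>0$, depending only on $f$ and $\Omega$, such that the following holds for every $u_0\in\Omega$.*

(i) *There is a minorant $\Lambda$ with $\Lambda(\mathbf a(u_0))=f(u_0)$ and $\|\Lambda\|\le C$.*

(ii) *For $0<\rho\le\rho_0$, there is a minorant $\Lambda$ with $\|\Lambda\|\le C\rho^{-4}$ such that $S=f-\Lambda\circ\mathbf a$ satisfies*
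$$\sum_{k,l}\omega_{kl}S(u_{kl})\le-c\rho^2.\tag{6}$$

*Proof:* Write $u=u_0+(p,q)$ with $|p|,|q|\le\pi$. With the derivatives of $f$ taken at $u_0$, set $\kappa=f_{xy}$ and
$$g=f(u_0)+f_x\sin p+f_y\sin q+f_{xx}(1-\cos p)+f_{yy}(1-\cos q).$$
Uniformly in $u_0$, we have $f-g=\kappa pq+o(p^2+q^2)$ at the origin, and $|f-g|\le C(p^2+q^2)$ everywhere. Subtracting a large multiple of $2-\cos p-\cos q$ from $g$ proves (i).

For (ii), let $\kappa_0=\min_\Omega f_{xy}$ and $\gamma=\kappa_0/\Sigma$. The trigonometric polynomial $P_\rho(p)=\prod_k(2-2\cos(p-\rho\xi_k))$ has degree $3\le M$. So, for a constant $\lambda>0$ to be chosen, we can define
$$\Lambda\circ\mathbf a=g-\gamma\rho^2-\lambda\rho^{-4}\big(P_\rho(p)+P_\rho(q)\big).$$
Put $(p,q)=\rho(\alpha,\alpha')$ and $\Pi(\alpha)=\prod_k(\alpha-\xi_k)^2$. For $\rho\le1/9$, we have $P_\rho(p)\ge c\rho^6\Pi(\alpha)$, whence
$$\rho^{-2}S\ge\rho^{-2}(f-g)+\gamma+c\lambda\big(\Pi(\alpha)+\Pi(\alpha')\big).$$

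Since $\xi_k\xi_l\ge0$, the nine points $(\xi_k,\xi_l)$ have a bounded open neighborhood, independent of $u_0$, on which $\kappa\alpha\alpha'\ge-\gamma/2$. There, $S\ge0$ for small $\rho$. Outside this neighborhood, $\Pi(\alpha)+\Pi(\alpha')\ge c(\alpha^2+\alpha'^2)$, so $S\ge0$ once $\lambda$ is large enough. Thus $\Lambda$ is a minorant, of norm at most $C\rho^{-4}$.

Finally, $\rho^{-2}S(u_{kl})=\kappa\xi_k\xi_l+\gamma+o(1)$ as $\rho\to0$. By (5), the sum in (6) is $\rho^2(-162\kappa+\kappa_0+o(1))$. □

## 4 Lifting the atoms

Set $n=s+M$ and $D=3^{40n}$. We select a feasible matrix for each pair of atoms and take its square root, as in the qualitative arguments of [5, 6]. To obtain a rate, we use a barrier function for the selection and count the oscillations of the result. We rely on Milnor's theorem [14]: a subset of $\mathbb R^m$ defined by polynomial equations of degree at most 2 has at most $2\cdot3^{m-1}$ connected components.

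**Proposition 3.** *Consider an $\varepsilon$-accurate program of size $s$, with $0<\varepsilon<1$. After a reduction that preserves $G$ on $\mathbb P^2$ and does not increase the size, there are $w_*\in\mathbb P^2$, $\eta\in(0,\varepsilon]$ and a real-analytic map $u\in\Omega\mapsto(w(u),t(u),X(u))\in\mathcal L$ with the following properties.*

(i) *$w(u)=(1-\eta)\mathbf a(u)+\eta w_*$, $\ |t(u)-f(u)|\le C\varepsilon$, and $X(u)\succ0$.*

(ii) *Set $R=X^{1/2}$. Let $e$ be a coordinate vector and let $u_i+\lambda e$, $i=1,2,3$, be points that stay in $\Omega$ as $\lambda$ ranges over a compact interval $I$. If $g(\lambda)$ is a fixed real-linear function of the three matrices $R(u_i+\lambda e)$, then each of $g',g'',g'''$ vanishes identically or has at most $D$ zeros in $I$.*

*Proof:* Let $\mathcal C=\{(w,t,X)\in\mathcal L:w\in\mathbb P^2,\ X\succcurlyeq0\}$, which is convex and nonempty. Replace $\mathcal L$ by the affine hull of $\mathcal C$, and pick $(w_*,t_*,X_*)$ in the relative interior of $\mathcal C$. Every matrix occurring in $\mathcal C$, hence in $\mathcal L$, vanishes on the kernel of $X_*$. By restricting the blocks to the range of $X_*$, we may assume that $X_*\succ0$.

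By (4) with $\Lambda=0$, we have $t\ge-\varepsilon$ on $\mathcal C$. Hence $(0,1,0)$ is not a direction of $\mathcal L$, and $t$ is an affine function of $(w,X)$ on $\mathcal L$.

Choose $\eta\in(0,\varepsilon]$ with $\eta|t_*|\le\varepsilon$, and define $w(u)$ as in (i). The fiber of $\mathcal L$ above $w(u)$ has the form
$$X\in X_0(u)+\mathcal H_0,\qquad t=t_0(u)+\langle A,X\rangle,$$
where the subspace $\mathcal H_0$ and the matrix $A$ are fixed, and $X_0,t_0$ are affine in $\mathbf a(u)$. By (3), $\mathcal C$ has a point above $\mathbf a(u)$ with $t<f(u)+2\varepsilon$. Mixing it with $(w_*,t_*,X_*)$ gives a point of this fiber with $X\succ0$ and $t<f(u)+3\varepsilon$.

For $\theta>0$, let $X(u)$ minimize $t+\theta(\operatorname{tr}X-\log\det X)$ over the positive definite part of the fiber. The barrier in parentheses is nonnegative, has compact sublevel sets, and has a positive definite Hessian. So the minimizer exists and is unique. It is characterized by
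$$X\succ0,\qquad X-X_0(u)\in\mathcal H_0,\qquad XZ=\mathrm{Id},\qquad A+\theta(\mathrm{Id}-Z)\perp\mathcal H_0,\tag{7}$$
and it is analytic in $u$ by the implicit function theorem.

If $X_0(u)+Y$, with $Y\in\mathcal H_0$, is positive definite with $t<f(u)+3\varepsilon$, the same $Y$ works on a neighborhood of $u$. By compactness of $\Omega$, such competitors can be chosen with uniformly bounded barrier. Hence $t(u)\le f(u)+4\varepsilon$ on $\Omega$ for small $\theta$. The bound $t(u)\ge f(u)-C\varepsilon$ follows from (4) and Proposition 2(i). This proves (i).

For (ii), fix $r\in\{1,2,3\}$. We introduce the following real unknowns:

- the numbers $\cos m\lambda$ and $\sin m\lambda$, for $1\le m\le M$;
- for each of the three points, the Taylor coefficients in $\lambda$, of orders 0 to 3, of $X,Z,R\in\mathcal H$, and one more matrix $Q\in\mathcal H$;
- one slack variable.

There are at most $2M+39s+1\le40n$ of them. We impose $\cos^2\lambda+\sin^2\lambda=1$ and the addition formulas. The condition $\lambda\in I$ is a linear inequality in $(\cos\lambda,\sin\lambda)$, which the squared slack variable turns into an equation. At each of the three points, we impose the last three conditions of (7) and $R^2=X$ up to order 3, together with $R=Q^2$ at order 0. Finally, we impose $g^{(r)}(\lambda)=0$. All these equations have degree at most 2.

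In any real solution, the coefficient of order 0 of $X$ is $Q^4$ and is invertible. It is therefore the minimizer, and the coefficient of order 0 of $R$ is its positive square root. The higher coefficients are then uniquely determined, because the linearized equations have only the trivial solution. Indeed, $Y\in\mathcal H_0$ and $X^{-1}YX^{-1}\perp\mathcal H_0$ force $Y=0$, and so does $RY+YR=0$.

Thus the zero set of $g^{(r)}$ in $I$ is a continuous image of the solution set, and has at most $D$ connected components. By analyticity, it is finite unless $g^{(r)}\equiv0$. □

We turn this count into a bound on finite differences, by an elementary argument in the spirit of Yomdin's parametrizations [15]. For a function of one variable, we write $\Delta g(x)=\sum_k\beta_kg(x+\rho\xi_k)$. This is $72\rho^2$ times a second divided difference, so it equals $36\rho^2g''(\zeta)$ for some $\zeta\in[x,x+9\rho]$.

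**Remark 3.** Let $g$ satisfy the conclusion of Proposition 3(ii), and let $B,L>0$. Then the set of $x$ such that $[x,x+9\rho]\subset I$,
$$|g(x)|\le B\quad\text{and}\quad|\Delta g(x)|>36L^2B\rho^2$$
has measure at most $(D+1)(4/L+9\rho)$.

Indeed, $g$ has at most $D+1$ intervals of monotonicity, so $\int_{\{|g|\le B\}}|g'|\le2B(D+1)$. Hence $\{|g|\le B,\ |g'|>LB\}$ has measure at most $2(D+1)/L$. The same bound holds for $\{|g'|\le LB,\ |g''|>L^2B\}$. Lastly, $\{|g''|\le L^2B\}$ is a union of at most $D+1$ intervals. Except for a set of measure $9\rho(D+1)$, it contains $[x,x+9\rho]$ whenever it contains $x$.

**Proposition 4.** *Let $\bar X$ be the mean of $X(u)$ over $\Omega$. There is $K\in[1,Cn^5D^4]$ such that, for every $0<\rho\le1/K$, one can choose $u_0$ with all nine points $u_{kl}$ in $\Omega$ and*
$$EE^{\mathrm H}\preccurlyeq K^2\rho^8\bar X,\qquad\text{where }E=\sum_{k,l}\beta_k\beta_lR(u_{kl}).$$

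*Proof:* Set $Y=\bar X^{-1/2}R$ and
$$B=2\sqrt n,\qquad L=208n(D+1)/\ell,\qquad K=36^2\sqrt{2n}\,L^4B.$$
The mean of $YY^{\mathrm H}$ is the identity, so the squared Frobenius norm of $Y$ has mean at most $n$. The blocks of $Y$ have at most $2n$ real coordinates. By Markov's inequality, all are bounded by $B$ outside a set of area $\ell^2/4$.

Apply Remark 3 to each coordinate of $Y$ on horizontal segments. Then apply it to each coordinate of $\Delta_xY$ on vertical segments, with $36L^2B\rho^2$ in place of $B$. Since $\rho\le1/L$, the exceptional sets have total area at most $4n\ell(D+1)\cdot13/L=\ell^2/4$.

The points $u_0$ with $u_0+[0,9\rho]^2\subset\Omega$ cover an area greater than $\ell^2/2$. So one of them avoids all the exceptional sets. There, $\bar X^{-1/2}E=\Delta_y\Delta_xY(u_0)$ has norm at most $K\rho^4$. □

## 5 Lower bound on the size

**Proposition 5.** *Every $\varepsilon$-accurate program of size $s$ satisfies $\varepsilon\ge c\,3^{-1000(s+M)}$.*

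*Proof:* It suffices to treat $0<\varepsilon<1$. Take the lift of Proposition 3. Let $\rho=c_0/K$, where $c_0\le\min(\rho_0,1/2)$ will be fixed below. Choose $u_0$ by Proposition 4, and set $\tau=3K^2\rho^8\le1$.

Combine the lifts of the points $u_{kl}$, with weights $\omega_{kl}$, and the mean of the lift over $\Omega$, with weight $\tau$. After division by $\Sigma+\tau$, we get a point $(\hat w,\hat t,\hat X)\in\mathcal L$. Propositions 1 and 4 give $\hat X\succcurlyeq0$. Moreover, $\hat w\in\mathbb P^2$, because its two components involve $\omega$ only through its row and column sums. Hence $G(\hat w)\le\hat t$.

Take $\Lambda$ and $S$ from Proposition 2(ii), and put $\sigma(u)=t(u)-\Lambda(w(u))$, with mean $\bar\sigma$. Inequality (4) at $\hat w$ yields
$$\sum_{k,l}\omega_{kl}\,\sigma(u_{kl})+\tau\bar\sigma\ge-C\varepsilon\rho^{-4}.$$
On $\Omega$, Proposition 3(i) gives $|\sigma-S|\le C\varepsilon\rho^{-4}$, and so $\bar\sigma\le C\rho^{-4}$. Combining these bounds with (6), we obtain
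$$c_1\rho^6\le\varepsilon+\tau=\varepsilon+3c_0^2\rho^6,$$
where $c_1>0$ depends only on $f$ and $\Omega$. We fix $c_0$ so that $3c_0^2\le c_1/2$. Then
$$\varepsilon\ge cK^{-6}\ge c\,n^{-30}3^{-960n}\ge c\,3^{-1000n}.\qquad\square$$

**Theorem 1.** *Let $f$ be a nondegenerate cost. There is $c_f>0$ with the following property. If $M\ge3$, $\varepsilon\ge0$, $0\le\delta<1$, and a semidefinite program of size $s$ satisfies $|G-\mathscr T_f|\le\varepsilon$ on $\mathbb P_\delta^2$, then*
$$\varepsilon+\delta\ge c_f\,3^{-1000(s+M)}.$$

*Proof:* Let $w_\circ$ be the pair whose two Toeplitz matrices are the identity, so that $\mathbb P_\delta^2=(1-\delta)\mathbb P^2+\delta w_\circ$. The function $G'(w)=G((1-\delta)w+\delta w_\circ)$ is the value of a program of size $s$.

By convexity of $\mathscr T_f$, we have $G'(\mathbf a(u))\le f(u)+\delta\max f+\varepsilon$. For every minorant, $G'\ge\Lambda-2\delta\|\Lambda\|-\varepsilon$ on $\mathbb P^2$. So this program is $C(\varepsilon+\delta)$-accurate, and Proposition 5 applies. □

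**Remark 4.** A trigonometric polynomial cost that is not nondegenerate has the form $\varphi(x)+\psi(y)$. Then (1) splits into two univariate moment problems, each solved with one Toeplitz matrix. So, for $M\ge3$, these are exactly the trigonometric polynomial costs that admit an exact semidefinite program on $\mathbb P^2$.

**Corollary 1.** *Fix $M\ge3$, and let $\mathcal B$ be the convex hull of the bivariate atoms $(z^{-m}z'^{-m'})$, where $|m|,|m'|\le M$ and $(m,m')\ne(0,0)$. An affine image of the feasible set of a semidefinite program, within Hausdorff distance $\varepsilon$ of $\mathcal B$, requires size $\Omega(\log(1/\varepsilon))$.*

*Proof:* Here the constants may depend on $M$. We work in the real span of $\mathcal B$, where $0$ is an interior point. For small $\varepsilon$, a dilate $\mathcal Q$ of the approximating set satisfies $\mathcal B\subset\mathcal Q\subset(1+C\varepsilon)\mathcal B$.

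Both $\mathbf a$ and $f=|z-z'|^2$ are affine functions of the bivariate atom. Let $G(w)$ be the infimum of the second function over the points of $\mathcal Q$ at which the first equals $w$. The first inclusion gives (3). For a minorant $\Lambda$, the affine function representing $f-\Lambda\circ\mathbf a$ is nonnegative on $\mathcal B$, hence at least $-C\varepsilon(2+\|\Lambda\|)$ on $\mathcal Q$. So the program is $C\varepsilon$-accurate. □

## 6 Exponential and power cones

The exponential cone is $\mathcal E=\operatorname{cl}\{(a,r,p):r>0,\ a\ge r\mathrm e^{p/r}\}$. The power cones are $\{(a,a',b):a,a'\ge0,\ a^\alpha a'^{1-\alpha}\ge|b|\}$, for $0<\alpha<1$.

Fawzi, Saunderson and Parrilo [16] showed that the logarithm has semidefinite approximations of size $O(\sqrt{\log(1/\varepsilon)})$ on compact intervals. Our lower bound grows faster, which allows us to exclude these cones too. The approximation used below follows the scaling and squaring construction of [17], with the balance of parameters of [16].

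**Theorem 2.** *Let $M\ge3$ and let $f$ be a nondegenerate cost. There is no finite product $\mathcal K$ of semidefinite, second-order, exponential and power cones, together with an affine subspace $\mathcal L$, such that*
$$\mathscr T_f(w)=\min\{t:(w,t,X)\in\mathcal L,\ X\in\mathcal K\}\quad\text{for every }w\in\mathbb P^2,$$
*the minimum being attained.*

*Proof:* Suppose that such a program exists. Second-order cones are sections of semidefinite cones. A power cone constraint is equivalent to the existence of $r\ge|b|$, $p$ and $p'$ with $(a,r,p),(a',r,p')\in\mathcal E$ and $\alpha p+(1-\alpha)p'=0$. So we may assume that all factors are semidefinite or exponential.

For an integer $B$, consider the points $u\in\Omega$ such that $(\mathbf a(u),f(u))$ has a feasible lift $X$ of norm at most $B$. These sets are closed and cover $\Omega$. By Baire's theorem, one of them contains a square, which we take as the new $\Omega$.

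Let $(w_*,t_*,X_*)$ be a relative interior point of the set of feasible triples with $w\in\mathbb P^2$. If an exponential component of $X_*$ is on the boundary of $\mathcal E$, that component lies in one supporting plane for all these triples. We then replace this factor by its intersection with the plane, which is polyhedral. So we may assume that all exponential components of $X_*$ are interior. We enlarge $B$ so that $\|X_*\|\le B$.

Mix the bounded lifts with $(w_*,t_*,X_*)$, with weights $1-\varepsilon$ and $\varepsilon$. For some $\gamma>0$ independent of $\varepsilon$ and $u$, their exponential components satisfy
$$\gamma\varepsilon\le r\le B,\qquad r\mathrm e^{p/r}+\gamma\varepsilon\le a\le B.\tag{8}$$
We construct a small semidefinite subset of $\mathcal E$ containing these points. Set $\Gamma=\log(2B/(\gamma\varepsilon))$, $k=\lceil3\sqrt\Gamma\rceil$, and
$$h(y)=\sum_{i<k}\frac{y^i}{i!}+3y^k,\qquad F(x)=\mathrm e^{-\Gamma}h\big(2^{-k}(x+\Gamma)\big)^{2^k}.$$
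On $[0,1]$, we have $\mathrm e^y\le h(y)\le\mathrm e^y(1+3y^k)$. So, for small $\varepsilon$ and $|x|\le\Gamma$,
$$1\le\mathrm e^{-x}F(x)\le\exp\big(3(4\Gamma2^{-k})^k\big)\le1+\varepsilon^2.$$

Let $\mathcal E_\varepsilon$ be the set of $(a,r,p)$ with $r\ge\gamma\varepsilon$ for which some $p'\ge p$ satisfies $|p'|\le\Gamma r$ and $a\ge rF(p'/r)$. Then $\mathcal E_\varepsilon\subset\mathcal E$. For a point satisfying (8), the choice $p'=\max(p,-\Gamma r)$ gives $|p'|\le\Gamma r$ and $r\mathrm e^{p'/r}\le a-\gamma\varepsilon/2$. So this point belongs to $\mathcal E_\varepsilon$ for small $\varepsilon$.

The inequality $a\ge rF(p'/r)$ is expressed with nonnegative variables $y_0,\dots,y_k,z_0,\dots,z_k$ by
$$y_0=r,\qquad y_1=2^{-k}(p'+\Gamma r),\qquad y_{i-1}y_{i+1}\ge y_i^2,$$
$$z_0=\sum_{i<k}y_i/i!+3y_k,\qquad rz_{i+1}\ge z_i^2,\qquad a\ge\mathrm e^{-\Gamma}z_k.$$
This takes $O(k)$ blocks of order at most 2.

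Replace every factor $\mathcal E$ by $\mathcal E_\varepsilon$, and let $G(w)$ be the value of the resulting program at $(1-\varepsilon)w+\varepsilon w_*$. This is a semidefinite program of size $O(\sqrt{\log(1/\varepsilon)})$. The mixed lifts show that $G(\mathbf a(u))\le f(u)+\varepsilon|t_*|$ on $\Omega$. Since the cones have only shrunk, $G\ge\Lambda-2\varepsilon\|\Lambda\|$ on $\mathbb P^2$ for every minorant. The program is thus $O(\varepsilon)$-accurate, which contradicts Proposition 5 as $\varepsilon\to0$. □

## 7 Case of positive definite Toeplitz matrices

The minorants of Proposition 2(ii) have unbounded norms. We now show that, for the squared chordal distance, bounded minorants cause no obstruction. In this section, $M\ge1$ and
$$f=|z-z'|^2=2-2\cos(x-y).$$
A *slack* is a nonnegative function $S=f-\varphi(x)-\psi(y)$, with $\varphi,\psi$ as in Remark 2.

Every slack is a sum of squares by Scheiderer's theorem on compact surfaces [18], but that theorem gives no uniform bound on the degrees. We obtain uniformity from a second-order Taylor formula, an idea used by Helton and Nie [19] under convexity assumptions. Here the Hessians may be singular, and we rely on the next property instead.

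**Proposition 6.** *The Hessian of a slack $S$ is nonzero at every zero of $S$. Moreover, $S$ has finitely many zeros, unless $S=f$.*

*Proof:* If the Hessian vanished at a zero, nonnegativity would force the third derivatives to vanish too. This is impossible, as $S_{xy}=-2\cos(x-y)$ and $S_{xxy}=2\sin(x-y)$.

Suppose that $S$ has infinitely many zeros. They are critical points, so they satisfy
$$\varphi'(x)=2\sin(x-y)=-\psi'(y).\tag{9}$$
If one of $\varphi,\psi$ is constant, all the zeros satisfy $\sin(x-y)=0$. Then both derivatives have infinitely many zeros, so $S-f$ is constant, and $S=f$.

Otherwise, let $m,m'\ge1$ be the degrees of $\varphi,\psi$. The identities (9) hold on an irreducible algebraic curve in $(\mathbb C\setminus\{0\})^2$ that contains infinitely many of the zeros. At a point of its smooth projective model, let $a,b$ be the orders of $z,z'$. Comparing pole orders in (9) gives
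$$m|a|=|a-b|=m'|b|.$$
Either $a=b=0$, or $a$ and $b$ have opposite signs. In the latter case, $(m-1)|a|=|b|$ and $(m'-1)|b|=|a|$, so again $a+b=0$.

Hence $zz'$ has no pole and is constant on the curve. It follows that $S$ vanishes on a whole circle $x+y=\text{const}$, which contains a point with $x=y$. At that point, the Hessian is positive semidefinite and annihilates $(1,-1)$. So $S_{xy}=S_{xx}\ge0$, whereas $S_{xy}=-2$. □

We say that a family of functions has *finite type* if all its members are sums of squares of elements of one finite-dimensional space of bounded real Borel functions.

**Remark 5.** Finite type is preserved by finite unions, sums and products of families. It can be checked on the sets of a finite Borel cover, by multiplying with indicator functions. The following families have finite type.

(a) The trigonometric polynomials of bounded degree that are nonnegative on a fixed closed proper arc. After a half-angle substitution, this follows from Lukács's theorem: a polynomial of degree at most $2k$ that is nonnegative on $[a,b]$ equals $\sigma_0+(t-a)(b-t)\sigma_1$, with sums of squares $\sigma_i$ of degree at most $2k$.

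(b) The members of a fixed finite-dimensional space of continuous functions on a compact set that take their values in a fixed interval $[c,C]$, with $c>0$. They form a compact subset of the open cone of positive functions. So they lie in the convex hull of finitely many positive functions $g_i$, and we take the span of the $\sqrt{g_i}$.

**Remark 6.** Write $\|g\|_r=\sup_{|p|<r}|g(p)|$. Let $m\not\equiv0$ and $g$ be bounded holomorphic functions on $|p|<4r$, real on the real axis, with
$$\|m\|_{4r}+\|g\|_{4r}\le C\|m\|_r.\tag{10}$$
Then, for every $\theta>0$, there is a real polynomial $\chi$, of degree bounded in terms of $C$ and $\theta$, such that $|g-\chi|\le\theta|m|$ on $|p|\le r$.

Indeed, normalize $r=\|m\|_r=1$. By Montel's theorem, the pairs $(m,g)$ form a compact set, so it suffices to work near one pair. Choose a circle, of radius between 1 and 4, on which its $m$ has no zero. For nearby pairs, let $W$ be the monic polynomial having the zeros of $m$ inside this circle. Its degree is constant, $|W|$ is bounded below on the circle, and $|m/W|$ is bounded below inside it. Hermite's formula gives $g=\chi_0+Wg_1$, with $\deg\chi_0<\deg W$ and
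$$g_1(p)=\frac1{2\pi\mathrm j}\oint\frac{g(\zeta)}{W(\zeta)(\zeta-p)}\,\mathrm d\zeta.$$
The Taylor series of $g_1$ converges at a uniform geometric rate on the unit disk. Replacing $g_1$ by a Taylor polynomial of large fixed degree gives $\chi$.

**Proposition 7.** *For every $B>0$, the set $\mathcal S$ of slacks with mean at most $B$ has finite type.*

*Proof:* The set $\mathcal S$ is compact and semialgebraic. By compactness and Remark 5, it suffices to fix $S_0\in\mathcal S$ and $u_0=(x_0,y_0)$, and to treat the slacks near $S_0$ on a neighborhood of $u_0$. Constants and degree bounds may depend on $M$, $S_0$ and $u_0$. If $S_0(u_0)>0$, Remark 5(b) applies.

Let $S_0(u_0)=0$. By Proposition 6, after possibly exchanging $x$ and $y$, we have $\partial_y^2S_0(u_0)>0$. We use the local coordinates
$$p=\sin(x-x_0),\qquad q=\tan\frac{(y-y_0)-(x-x_0)}2.$$
Then $P=(1+q^2)^MS$ is a polynomial in $q$ whose coefficients are trigonometric polynomials in $x$.

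By the implicit function theorem, there are $h,r,r'>0$ with the following properties, for all $S$ near $S_0$. First, $\partial_q^2P\ge2h$ on $I\times J=[-r,r]\times[-2r',2r']$. Second, the equation $\partial_qP=0$ has a solution $q=q^*(p)$ that is holomorphic near $|p|\le4r$, real for real $p$, bounded by $r'$, and continuous in $S$. Put $m(p)=P(p,q^*(p))$. On $I$, we have $m=\min_JP\ge0$. By Proposition 6, $m\not\equiv0$ unless $S=f$. The single function $f$ has finite type and can be set aside.

We claim that (10) holds with $g=q^*-q_0$, for some real trigonometric polynomial $q_0(x)$ of bounded degree. If $S_0\ne f$, then $\|m\|_r$ is bounded below near $S_0$, and $q_0=0$ works.

If $S_0=f$, set $\epsilon=\|S-f\|$, the Euclidean norm of the coefficients. On a small closed ball of $\mathcal S$ around $f$, the function $S\mapsto\max_Im$ is continuous and semialgebraic, and vanishes only where $\epsilon=0$. Łojasiewicz's inequality [20, Corollary 2.6.7] therefore gives $\|m\|_r\ge c\epsilon^k$ for some integer $k$.

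For $S=f$, we have $P=4q^2(1+q^2)^{M-1}$. So the map $q\mapsto q-\partial_qP(p,q)/8$ is a contraction of ratio $O(\epsilon)$ on a disk $|q|\le C\epsilon$, uniformly for $|p|\le4r$, with fixed point $q^*(p)$. Its $k$-th iterate at $0$ is a real trigonometric polynomial $q_0(x)$ of bounded degree, and
$$\|q^*-q_0\|_{4r}\le C\epsilon^{k+1}\le C\|m\|_r.$$
The function $m_0=P(p,q_0)$ is also a trigonometric polynomial of bounded degree, with $\|m-m_0\|_{4r}\le C\|m\|_r$. By equivalence of norms in finite dimension, $\|m_0\|_{4r}\le C\|m_0\|_r\le C\|m\|_r$. This proves the claim.

In both cases, Remark 6 gives a real trigonometric polynomial $\tilde q=q_0+\chi(p)$, of bounded degree, with $|\tilde q-q^*|\le\theta m$ on $I$. For small $\theta$, it takes its values in $J$. We expand
$$P=A_0+A_1(q-\tilde q)+H(q-\tilde q)^2,\qquad A_0=P(p,\tilde q),\quad A_1=\partial_qP(p,\tilde q).$$
Here $A_0,A_1$ are trigonometric polynomials in $x$ of bounded degree, and $H$ lies in a fixed finite-dimensional space. On $I\times J$, we have $h\le H\le C$, $A_0\ge m$ and $|A_1|\le C\theta m$. Since $m$ is uniformly bounded, $A_1^2\le2hA_0$ for a small fixed $\theta$. Therefore, in the identity
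$$P=\Big(A_0-\frac{A_1^2}{2h}\Big)+\frac h2\Big(q-\tilde q+\frac{A_1}h\Big)^2+\Big(H-\frac h2\Big)(q-\tilde q)^2,$$
each of the three terms ranges over a family of finite type, by Remark 5. Dividing by $(1+q^2)^M$ finishes the proof. □

**Theorem 3.** *Let $f=|z-z'|^2$, $M\ge1$ and $0<\delta<1$. There is a semidefinite program whose minimum is attained and equals $\mathscr T_f$ on $\mathbb P_\delta^2$. If $M\ge3$, every such program satisfies $s+M\ge10^{-3}\log_3(1/\delta)-C$, where $C$ is absolute.*

*Proof:* Every $w\in\mathbb P_\delta^2$ is interior to $\mathbb P^2$ in $\mathbb W$. By convexity, some minorant satisfies $\Lambda(w)=\mathscr T_f(w)$. Write $w=\delta w_\circ+(1-\delta)w'$, with $w'\in\mathbb P^2$. Since $0\le\mathscr T_f\le4$, we get $\Lambda(w_\circ)\ge-4/\delta$. So the slack $S=f-\Lambda\circ\mathbf a$ has mean at most $B=2+4/\delta$.

Let $g_1,\dots,g_N$ span the space given by Proposition 7 for this $B$. Consider the linear forms $L$ on the span of $1$, $f$, the real coordinates of $\mathbf a$ and the products $g_kg_l$. Define
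$$G(w)=\inf\big\{L(f)\ :\ L(1)=1,\ L(\mathbf a)=w,\ [L(g_kg_l)]_{k,l}\succcurlyeq0\big\}.$$
This is a program of the form (2). Integration against an optimal plan of (1) is feasible and has value $\mathscr T_f(w)$. Conversely, every feasible $L$ satisfies $L(f)-\Lambda(w)=L(S)\ge0$. Hence $G(w)=\mathscr T_f(w)$. The bound on the size is Theorem 1 with $\varepsilon=0$. □

## 8 Conclusion

The exact formulations of [1] do not extend to quadratic transport. As soon as three Fourier coefficients are prescribed, the number of correct digits that a semidefinite program can guarantee grows at most linearly with $s+M$, and exponential and power cones do not restore exactness. For the squared chordal distance, exactness is restored by keeping the Toeplitz matrices uniformly positive definite. We have not proved matching upper bounds on the size, and the construction of Theorem 3 gives no explicit size. The constant in the exponent has not been optimized, and our lower bounds do not cover $M\le2$.

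## References

[1] L. Condat, "Atomic norm minimization for decomposition into complex exponentials and optimal transport in Fourier domain," *Journal of Approximation Theory*, vol. 258, 2020.

[2] A. Alfonsi, R. Coyaud, V. Ehrlacher, and D. Lombardi, "Approximation of optimal transport problems with marginal moments constraints," *Mathematics of Computation*, vol. 90, 2021.

[3] L. De Pascale, L. Nenna, and I. Pinheiro, "Moment approximations in optimal transport: geometric estimates and a semiclassical limit," 2026, preprint arXiv:2611.24688.

[4] O. Mula and A. Nouy, "Moment-SoS methods for optimal transport problems," 2022, preprint arXiv:2211.10742.

[5] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[6] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," *Commun. Math. Phys.*, vol. 386, 2021.

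[7] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," 2022, preprint arXiv:2206.06312.

[8] L. Qian and T. Zhang, "Bound entanglement as a trigonometric moment problem," 2026, preprint arXiv:2611.24473.

[9] H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[10] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. of STOC*, 2015.

[11] R. Bianconi, "Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function," *J. Symbolic Logic*, vol. 62, 1997.

[12] A. A. Ahmadi, C. Dibek, and G. Hall, "Sums of separable and quadratic polynomials," *Math. Oper. Res.*, vol. 48, 2023.

[13] G. Blekherman, "Nonnegative polynomials and sums of squares," *J. Amer. Math. Soc.*, vol. 25, 2012.

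[14] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[15] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[16] H. Fawzi, J. Saunderson, and P. A. Parrilo, "Semidefinite approximations of the matrix logarithm," *Found. Comput. Math.*, vol. 19, 2019.

[17] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[18] C. Scheiderer, "Sums of squares on real algebraic surfaces," *Manuscripta Math.*, vol. 119, 2006.

[19] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Math. Program.*, vol. 122, 2010.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
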